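# Minimum Data Loss of an Energy Harvesting Sensor Node with Large Finite Buffers and Bounded Markov Inputs

Claude

*Autonomous unpublished manuscript*

### Abstract

An energy harvesting sensor node sends $g(T)$ bits by spending energy $T$, where $g$ is concave. With infinite buffers, its queue can be stabilized whenever the mean data rate is below $g$ of the mean harvest. We find how much data must be lost in this region when the data buffer has size $K$ and the battery has size $bK$. A linear policy that uses no statistics has vanishing loss as $K\to\infty$ for all stationary, ergodic inputs. Our sharp results assume bounded, finite state Markov modulated inputs, a smooth, strictly concave, unbounded and sublinear $g$, and a finite loss exponent. We identify the best exponent $I$ and show that the linear policy attains it. For almost every $b$, we then show that the minimum loss rate of causal policies lies within constant factors of $K^{\nu}e^{-IK}$, with an explicit $\nu$.

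## I. INTRODUCTION

A node that lives on harvested energy has two stores, one for data and one for energy. Either can protect the other. A burst of data can be sent at high power at the expense of the battery, and a poor harvest can be survived by letting the queue grow. High power is inefficient, however, and the node cannot tell how long a burst or a shortage will last.

The basic stability theorem is due to Sharma, Mukherji, Joseph and Gupta [1, Theorem 1]. Let the data $X_k$ and the harvest $Y_k$ be stationary and ergodic, and let both buffers be infinite. If $E[X]<g(E[Y])$, then a constant power slightly below $E[Y]$ stabilizes the queue. This policy is called TO. When both buffers are finite some data is in general lost, and the theorem does not say how much, or which policy loses least.

We briefly review later work. The closest is by Srivastava and Koksal [2], who study the same node with two finite buffers. For a battery much larger than the data buffer, they obtain polynomially small data loss together with nearly optimal utility. They also compute the heavy traffic overflow and discharge exponents of constant power policies. These results describe particular policies and do not determine the minimum loss. Huang and Neely [3] come within $O(\epsilon)$ of the optimal network utility with storage $O(1/\epsilon)$. Shaviv and Özgür [4] find the throughput of a saturated node with a finite battery up to a constant gap. For schedulers without energy harvesting, balancing weighted queues or delays is known to optimize overflow exponents ([5], [6], [7]).

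In this paper the data buffer has size $K$, the battery has size $bK$, and $E[X]<g(E[Y])$. We prove three results.

1. Under the hypotheses of [1, Theorem 1], a linear policy that needs neither $g$ nor any statistics has a loss rate tending to zero as $K\to\infty$ (Theorem 1).
2. Under assumptions A1–A3 below (bounded Markov modulated inputs, a rate function like Shannon's, and a finite exponent), this policy has loss rate $e^{-IK+o(K)}$ for an explicit $I$. No policy has a larger exponent, even if it knows the future (Lemma 2 and Theorem 2). The exponent of TO can be smaller by an arbitrarily large factor.
3. Under the same assumptions and for almost every $b$, the minimum loss rate of causal policies is $\Theta(K^{\nu}e^{-IK})$ for an explicit $\nu$ (Theorem 3).

The third is our main result. To our knowledge, the minimum loss of this node had not been determined up to constants, and the factor $K^\nu$ is invisible to large deviation arguments.

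Several ideas are borrowed. The linear policy adapts the balancing principle of [5]–[7], and its scale $\sqrt K$ is that of the exponential rule studied in [6]. Lemma 2 is a Cramér–Lundberg argument [8]. Exponential test functions are standard in the control of overflow (see [9]). The power $K^\nu$ comes from summing a curvature cost inversely proportional to the remaining time, as does the logarithmic regret of the online knapsack problem [10].

Section II gives the model. Section III treats the lower bound for all policies and the linear policy. Section IV finds the order of the minimum loss, and Section V concludes. The Appendix proves the drift lemma used in Section IV.

## II. MODEL AND NOTATION

In slot $k$ the node holds $q_k$ bits and energy $E_k$. It spends $T_k\in[0,E_k]$, generates $X_k\ge0$ bits and harvests $Y_k\ge0$. For $K\ge1$, a fixed $b>0$ and $B=bK$,

$$q_{k+1}=\min\{K,(q_k-g(T_k))^++X_k\},\qquad E_{k+1}=\min\{B,E_k-T_k+Y_k\}.\tag{1}$$

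The number of bits lost is $\ell_k=((q_k-g(T_k))^++X_k-K)^+$. The *loss rate* of a policy is

$$L(K)=\limsup_{N\to\infty}\frac1N\sum_{k<N}E[\ell_k].$$

A policy is *causal* if $T_k$ depends only on what happened before slot $k$ and on independent randomization. Let $L^*(K)$ be the infimum of $L(K)$ over causal policies. The initial state is arbitrary. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $K$, the state or the policy.

Throughout, $g$ is continuous, concave and nondecreasing with $g(0)=0$. The stationary means $\lambda=E[X]$ and $\mu=E[Y]$ are finite, and $\lambda<g(\mu)$. Fix $t_0<\mu$ with $\lambda<g(t_0)$. The TO policy is $T_k=\min(E_k,t_0)$.

Except in Theorem 1, we assume A1–A3.

**A1.** There is a finite irreducible Markov chain $\{J_k\}$ such that, given the past and $J_k=i$, the law of $(X_k,Y_k,J_{k+1})$ depends only on $i$. Also $X_k,Y_k\le M<\infty$.

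This includes bounded *iid* pairs. Our results hold whether or not the node observes $J_k$. We write $E_i[\cdot]$ for expectation over one slot started in $i$, and primes for values after that slot.

**A2.** $g$ is $C^3$ on $(0,\infty)$, $g''<0$, $g(\infty)=\infty$ and $g'(\infty)=0$.

An example is $g(t)=\frac12\log(1+\beta t)$.

For $a\in\mathbb R^2$, let $e^{\Lambda(a)}$ be the Perron root of the matrix $E_i[e^{a_1X-a_2Y};J'=j]$, and let $v_a$ be its positive right eigenvector with sum one. We use the following standard facts ([8, Ch. XI]). Both $\Lambda$ and $v_a$ are smooth in $a$. The function $\Lambda$ is convex, nondecreasing in $a_1$ and nonincreasing in $a_2$, with $\Lambda(0)=0$ and $\nabla\Lambda(0)=(\lambda,-\mu)$. For *iid* inputs, $\Lambda(a)=\log E[e^{a_1X-a_2Y}]$.

For $\gamma>0$ put $g^*(\gamma)=\sup_{t\ge0}(g(t)-\gamma t)$. The convex function $x\mapsto\Lambda(x,\gamma x)-xg^*(\gamma)$ vanishes at $0$, where its slope is at most $\lambda-g(\mu)<0$. Let $\theta_\gamma$ be its positive zero, or $\infty$ if there is none. Define

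$$I=I(b)=\inf_{\gamma>0}\ \theta_\gamma(1+b\gamma).\tag{2}$$

**A3.** $I<\infty$.

For *iid* inputs, A3 says only that $P[X>g(Y)]>0$.

We take as state the free space and the stored energy, $z=(z_1,z_2)=(K-q,E)$, and put

$$\Delta(t)=(g(t)-X,\ Y-t),\qquad n=(-b,1),\qquad y=n\cdot z=E+bq-B.$$

The next state $z'$ is obtained from $z+\Delta(T)$ by two corrections. First, *clipping* lowers the first coordinate to $K-X$ if $g(T)>q$, and lowers the second to $B$ if it exceeds $B$. Then a negative first coordinate is raised to $0$. The amount by which it is raised is the loss $\ell$.

With $G(a,t)=\Lambda(a)-a_1g(t)+a_2t$, we have

$$E_i\big[e^{-a\cdot\Delta(t)}v_a(J')\big]=e^{G(a,t)}v_a(i).\tag{3}$$

By A2, $g(t)-tg'(t)\to\infty$. Fix $\bar t\ge(1+b)M+1$ with $g(\bar t)-\bar tg'(\bar t)>M$, and let

$$H(a)=\min_{0\le t\le\bar t}G(a,t),\qquad \mathcal Q=\{a:\max(a_1,a_2)>0\},\qquad \mathcal D=\{a\in\mathcal Q:H(a)\ge0\}.$$

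The function $H$ is locally Lipschitz. For $a\in\mathcal Q$ the minimizer $t(a)$ is unique, since $G(a,\cdot)$ is strictly convex or strictly increasing.

**Lemma 1** The set $\mathcal D$ is closed and equals $\{(x,\gamma x):\gamma>0,\ x\ge\theta_\gamma\}$. Hence $I=\min_{a\in\mathcal D}(a_1+ba_2)>0$.

**Proof:** If $a_1\le0<a_2$, then $t(a)=0$ and $H(a)\le\Lambda(0,a_2)<0$. If $a_1>0$ and $a_2\le g'(\bar t)a_1$, then $t(a)=\bar t$. In that case $\Lambda(a)\le M(a_1+a_2^-)$ and the choice of $\bar t$ give $H(a)<0$. At the remaining points of $\mathcal Q$, we have $H(a)=\Lambda(a)-a_1g^*(a_2/a_1)$. This proves the description of $\mathcal D$, with $\theta_\gamma=\infty$ for $\gamma\le g'(\bar t)$.

Both coordinates of $\nabla_aG(0,t_0)$ are negative. So $H<0$ at all small nonzero points of the closed positive quadrant. Thus $\mathcal D$ stays away from the origin, and it is closed by continuity of $H$. ∎

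Fix a minimizer $a^*=(\theta,\eta)$ in Lemma 1, and put $\gamma^*=\eta/\theta$ and $t^*=t(a^*)$. Then $H(a^*)=0$ and $\theta+b\eta=I$.

## III. STABILITY

We begin with a bound that every policy obeys. We then give a policy that keeps the stability region of [1] as $K\to\infty$ and matches the exponent of the bound.

**Lemma 2** Under A1–A3, every policy, even one that knows all future inputs, has $L(K)\ge ce^{-IK}$.

**Proof:** Let $\xi_k=X_k-\gamma^*Y_k-g^*(\gamma^*)$. Over any interval, (1) gives $\sum X_k\le K+\sum g(T_k)+\sum\ell_k$ and $\sum T_k\le B+\sum Y_k$. Since $g(t)\le\gamma^*t+g^*(\gamma^*)$,

$$\sum\ell_k\ge\sum\xi_k-(K+\gamma^*B).$$

Divide time into cycles. A cycle ends when the sum $S$ of its $\xi_k$ leaves $(-M_1,K+\gamma^*B+1)$, where $M_1$ is a large constant. An exit at the top forces a loss of at least one.

By (3), $e^{\theta S}v_{a^*}(J)$ is a martingale. By optional stopping, the conditional probability $p$ of an exit at the top satisfies

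$$\min v_{a^*}\le\big(e^{-\theta M_1}+p\,e^{IK+\theta(1+M)}\big)\max v_{a^*}.$$

Thus $p\ge ce^{-IK}$. By (3) at $(a^*/2,t^*)$, a cycle lasts more than $j$ slots with probability at most $Ce^{jH(a^*/2)}$, and $H(a^*/2)<0$. Its conditional mean length is therefore at most $C$. The expected number of cycles begun before time $N$ is then at least $N/C$, and at most one of them is unfinished. Hence $\sum_{k<N}E[\ell_k]\ge cNe^{-IK}-1$. ∎

Consider the *balancing policy*

$$T_k=\frac{(E_k+bq_k-B)^+}{\sqrt K}.\tag{4}$$

It is feasible because $bq_k\le B$. It keeps the occupied fraction of the data buffer close to the depleted fraction of the battery, so that the two reserves run out together.

**Theorem 1** Let $\{(X_k,Y_k)\}$ be stationary and ergodic with finite means. Let $g$ be continuous, concave and nondecreasing, with $g(0)=0$ and $E[X]<g(E[Y])$. Then under (4), $L(K)\to0$ as $K\to\infty$.

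**Proof:** Choose $0<t_1<t_0<t_2$ and $\delta>0$ with $\lambda+2\delta<g(t_1)$ and $t_2+2b\delta<\mu$. Put

$$p=(B-E)/b,\qquad \Phi=\max\{q,\ p+t_0\sqrt K/b\}.$$

The first term attains the maximum exactly when $T\ge t_0$, and $\Phi=p+\max(T,t_0)\sqrt K/b$. Since $q'\le q+X$ and $p'\le p+T/b$, we always have $\Phi'\le\Phi+X+t_0/b$.

Call a block of $\tau$ slots *good* if its sums satisfy $\sum X\le\tau(\lambda+\delta)$ and $\tau(\mu-b\delta)\le\sum Y\le\tau(\mu+1)$. Let $\zeta=-\delta\tau$ for a good block, and $\zeta=\sum X+\tau t_0/b$ otherwise. By the $L^1$ ergodic theorem, we can fix $\tau$ so that $E[\zeta]<0$.

In a good block, $|T'-T|\le C(1+T)/\sqrt K$. So for large $K$, the values of $T$ in the block and at its end are all above $t_0$, or all below $t_0$, or all in $(t_1,t_2)$. If they all exceed $t_1$, the block takes $q$ to at most $\max(q-\delta\tau,C)$. If they are all below $t_2$, it takes $p$ to at most $\max(p-\delta\tau,C)$. In each of the three cases it takes $\Phi$ to at most $\max(\Phi-\delta\tau,C\sqrt K)$.

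Therefore, at block boundaries, $\Phi-C\sqrt K$ is bounded by a solution of $w_{j+1}=(w_j+\zeta_j)^+$. The increments $\zeta_j$ do not depend on $K$.

There are $\tau$ ways to align the blocks. The corresponding time averages of $\zeta_j$ have arithmetic mean $E[\zeta]$, so almost surely one is negative. Loynes' theorem [11] says that, on the event that this average is negative, every solution eventually coincides with a finite stationary solution $\bar w_j$. From then on the loss in block $j$ is at most

$$\Big(\sum X\Big)\,\mathbf 1\Big\{\bar w_j+\sum X>K-C\sqrt K\Big\}.$$

By the ergodic theorem and dominated convergence, the time average of this bound tends to zero almost surely as $K\to\infty$. Since $\ell_k\le X_k$ and the averages of $X_k$ are uniformly integrable, $L(K)\to0$. ∎

**Theorem 2** Under A1–A3 and for every $b>0$, the policy (4) has $L(K)=e^{-IK+o(K)}$.

**Proof:** The lower bound is Lemma 2. For the upper bound, (1) gives $y'\le y-T+(1+b)M$, and hence

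$$T'\le(1-K^{-1/2})T+K^{-1/2}(1+b)M.$$

After a deterministic time we thus have $T\le\bar t$ and $y\le\bar t\sqrt K$. We consider only later slots.

Fix $I_0\in(0,I)$. For $t>0$ let

$$\hat a(t)=I_0\,\frac{(1,g'(t))}{1+bg'(t)},$$

and let $\hat a(t)=\hat a(0+)$ for $t\le0$. This function is uniformly continuous. Its values lie on the compact segment $\{a\ge0:a_1+ba_2=I_0\}$, on which $H\le-c$ by Lemma 1. Define

$$a(z)=\hat a(y/\sqrt K),\qquad F(z)=-I_0z_1-\int_0^y\hat a_2(x/\sqrt K)\,dx,\qquad U(z,i)=e^{F(z)}v_{a(z)}(i).$$

Then $\nabla F=-a(z)$, and the action (4) is $t(a(z))$. In one slot, $a(z)$ changes by $o(1)$ as $K\to\infty$, uniformly in $z$. Raising $z_1$ does not raise $F$. So if no clipping is possible, (3) gives $E_i[U(z',J')]\le(1-c)U(z,i)$ for large $K$.

Clipping requires either $q<g(T)$, in which case $y>0$, or $E>B-M$. In both cases $q+|y|\le C\sqrt K$, so $U(z',J')\le e^{-I_0K+C\sqrt K}$. It follows that

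$$\limsup_kE[U(z_k,J_k)]\le e^{-I_0K+C\sqrt K}.$$

A loss is at most $M$ and requires $z_1<M$. Then $|y|\le C\sqrt K$ and $U\ge e^{-C\sqrt K}$. Hence $L(K)\le e^{-I_0K+C\sqrt K}$. Now let $I_0\uparrow I$. ∎

To compare with TO, take *iid* inputs with $P[X>g(\mu)]>0$. The proof of Lemma 2 with $\xi_k=X_k-g(\mu)$ shows that every policy with $T_k\le\mu$ has $L(K)\ge ce^{-\bar\theta K}$. Here $\bar\theta>0$ solves $E[e^{\bar\theta(X-g(\mu))}]=1$ and does not depend on $b$. On the other hand, $I(b)\ge b\inf_{\mathcal D}a_2$, and this infimum is positive by the proof of Lemma 1. So the exponent of (4) grows linearly in $b$, while that of TO stays bounded.

## IV. OPTIMAL POLICIES

We now remove the $o(K)$ from the exponent of $L^*(K)$. This requires the local shape of $H$.

**Lemma 3** We have $0<t^*<\bar t$ and $g'(t^*)=\gamma^*$. The function $H$ is $C^3$ near $a^*$, and

$$H\big((1+\alpha)a^*-wn\big)=d\alpha-\tfrac12\kappa w^2+O(\alpha^2+|\alpha w|+|w|^3),\tag{5}$$

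where $d=a^*\cdot\nabla H(a^*)>0$ and

$$\sigma^2=n^{\mathsf T}\nabla^2\Lambda(a^*)\,n,\qquad \kappa=\frac{(1+b\gamma^*)^2}{\theta\,|g''(t^*)|}-\sigma^2\ \ge0.\tag{6}$$

For Lebesgue almost every $b>0$, the minimizer $a^*$ is unique and $\kappa>0$.

**Proof:** Since $t(a)$ is unique, $H$ is $C^1$ near $a^*$, with

$$\nabla H(a)=\nabla\Lambda(a)+\big(-g(t(a)),\,t(a)\big).$$

Along the ray through $a^*$, the function $H$ is convex and is negative before $a^*$. So $d>0$. On the line $a_1+ba_2=I$ we have $H\le0$, with equality at $a^*$. So $n\cdot\nabla H(a^*)=0$, and $\nabla H(a^*)=(d/I)(1,b)$.

The second coordinate gives $t^*>-\partial_2\Lambda(a^*)\ge0$. Also $\gamma^*>g'(\bar t)$, so $t^*<\bar t$. Thus $g'(t(a))=a_2/a_1$ near $a^*$, the function $t(a)$ is $C^2$, and $H$ is $C^3$. Differentiating $\nabla H$ in the direction $n$ gives $n^{\mathsf T}\nabla^2H(a^*)n=-\kappa$. This proves (5). Since $H\le0$ on the line, $\kappa\ge0$.

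The set $\mathcal D$ does not depend on $b$, so $I(b)$ is concave. It therefore has a second order expansion at almost every $b$. At such a point every minimizer has $\eta=I'(b)$ and $\theta=I-b\eta$, so the minimizer is unique. Suppose $\kappa=0$. By (5), $\mathcal D$ then contains points $a^*-wn+o(w^2)$ as $w\to0$. Taking $w=Rx$ gives

$$I(b+x)\le I(b)+\eta x-Rx^2+o(x^2)$$

for every $R>0$. This contradicts the second order expansion. ∎

Call $b$ *regular* if $a^*$ is unique and $\kappa>0$.

**Theorem 3** Assume A1–A3, and let $b$ be regular, as almost every $b$ is. Put $\nu=\sigma^2/(2\kappa)$. Then for all large $K$,

$$c\,K^{\nu}e^{-IK}\ \le\ L^*(K)\ \le\ C\,K^{\nu}e^{-IK}.$$

The upper bound is attained by a policy that depends on the input statistics and uses only $(q_k,E_k)$ and one bit of memory.

**Proof:** We use two test functions, one for each bound. They contain constants $m$ and $s_0\ge2$. Put

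$$s=a^*\cdot z+s_0,\qquad r=IK-a^*\cdot z+s_0,\qquad \rho=\min(s,r),\qquad A=d/\kappa.$$

Thus $s$ measures the distance from the worst state $(0,0)$, and $r$ the distance from the best state $(K,B)$. Let $\Psi(x)=Ax^2/2-m|x|^3$ for $|x|\le A/(9m)$, extended affinely on both sides as a $C^1$ function. Define

$$P_-=s\,\Psi(y/s),\qquad P_+=\frac{Ay^2}{2s}+m|y|^3\Big(\frac1{s^2}+\frac1{r^2}\Big).$$

Both are nonnegative. Let $\dot v$ and $\ddot v$ be the first two derivatives of $v_a$ at $a^*$ in the direction $n$, and let $h=A\ddot v/(2v_{a^*})$. Define

$$F_\pm=-s+P_\pm+\nu\log s\pm(r^{-1/4}-s^{-1/4}),\qquad U_\pm(z,i)=e^{F_\pm(z)+h(i)/s}\,v_{-\nabla F_\pm(z)}(i).\tag{7}$$

Lemma 4 in the Appendix shows that $m$ and $s_0$ can be chosen, independently of $K$, so that the following hold for every state $z$ and every $i$.

**(a)** For all $0\le t\le z_2$,
$$E_i[U_-(z+\Delta(t),J')]\ge(1+cr^{-5/4})\,U_-(z,i).$$
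The strip $\{\rho\ge s_0/2\}$ contains $z+\Delta(t)$ and $(-M,0)$. On it, $\log U_-$ is $C$-Lipschitz and nonincreasing in both coordinates.

**(b)** The action $t_z=t(-\nabla F_+(z))\in[0,\bar t]$ satisfies $E_i[U_+(z+\Delta(t_z),J')]\le U_+(z,i)$.

**(c)** Suppose $|y|/\rho\ge\frac12\min(b/\theta,1/\eta)$. If $y>0$, then $t_z=\bar t$ and $U_+$ increases with $z_2$ near $z$. If $y<0$, then $t_z=0$ and $U_+$ increases with $z_1$ near $z$. Here "near" means within $\bar t+g(\bar t)$ in each coordinate.

*Lower bound.* By (a), clipping does not lower $U_-$. At points of the strip with $z_1\ge-M$ and $z_2\ge0$, we have $U_-\le U_-((-M,0),\cdot)\le C$. So raising $z_1$ by $\ell$ lowers $U_-$ by at most $C\ell$. For every feasible action, therefore,

$$E_i[U_-(z',J')+C\ell]\ge U_-(z,i)+cr^{-5/4}U_-(z,i).$$

Now $U_-\ge cs^\nu e^{-s}$ and $sr\ge s+r=IK+2s_0$. Hence

$$r^{-5/4}U_-\ge cK^\nu e^{-IK}\,e^{r}r^{-\nu-5/4}\ge cK^\nu e^{-IK}.$$

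Sum over slots under any causal policy. Since $U_-$ is bounded, $L(K)\ge cK^\nu e^{-IK}$.

*Upper bound.* We use $t_z$ most of the time, and TO to recover from the worst states.

First consider $t_z$. Take a constant $R$ much larger than $s_0$, and let $K$ be large. Suppose $s,r\ge R$. Then (c) applies along each of the four sides of the state space.

- If $z_2<\bar t$, then $y/s$ is close to $-b/\theta$. So $t_z=0$, which is feasible.
- If $z_1<M$, then $y/s$ is close to $1/\eta$. So $t_z=\bar t$, and there is no loss because $g(\bar t)>M$.
- If $z_2>B-M$, then $y/r$ is close to $b/\theta$. So clipping the second coordinate lowers $U_+$.
- If $z_1>K-g(\bar t)$, then $y/r$ is close to $-1/\eta$. So clipping the first coordinate lowers $U_+$.

Away from these sides, $t_z$ is feasible and $z'=z+\Delta(t_z)$. If instead $r<R$, the action is again feasible and causes no loss. At any state with $r=O(1)$ we have $y=O(1)$, and so

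$$U_+\le CK^\nu e^{-IK}.\tag{8}$$

Together with (b), this shows that under $t_z$,

$$\ell=0\quad\text{and}\quad E_i[U_+(z',J')]\le U_+(z,i)+CK^\nu e^{-IK}\qquad\text{whenever }s\ge R.\tag{9}$$

Next consider TO. Choose $\epsilon\in(0,I)$ so small that $G(\cdot,t_0)<0$ at both $(\epsilon,0)$ and $(0,\epsilon/b)$. Put

$$W_1=v_{(\epsilon,0)}(i)\,e^{-\epsilon z_1},\qquad W_2=v_{(0,\epsilon/b)}(i)\,e^{-\epsilon z_2/b}.$$

Under TO we have $z_2'\ge\min(B,z_2-t_0+Y)$ and

$$e^{-\epsilon z_1'}+\epsilon\ell\le e^{-\epsilon(z_1+g(t_0)-X)}+e^{-\epsilon(K-M)}+e^{\epsilon M}\mathbf 1\{z_2<t_0\}.$$

The indicator is at most $CW_2$. So by (3), for some $\delta>0$,

$$E_i[W_2']\le(1-2\delta)W_2+Ce^{-\epsilon K},\qquad E_i[W_1'+c\ell]\le(1-2\delta)W_1+CW_2+Ce^{-\epsilon K}.$$

For suitable positive constants $C_1,C_2,C_3$, the function $W=C_1W_1+C_2W_2$ therefore satisfies

$$E_i[W'+\ell]\le(1-\delta)W+C_3e^{-\epsilon K}.\tag{10}$$

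On $\{s<R\}$ we have $U_+\ge c$ and $W\le C$. Fix $C_0$ with $C_0U_+>W$ there.

The policy has two modes. Mode 1 uses $t_z$ and has potential $C_0U_+$. Mode 2 uses TO and has potential $W$. At the start of a slot, the node changes mode if the other potential at $z$ is smaller for every $i$. Such a change never raises the potential.

A slot spent in mode 1 has $s\ge R$, so (9) applies. A slot spent in mode 2 has $\delta W\ge C_3e^{-\epsilon K}$. Indeed, otherwise $r=O(1)$, and for large $K$ the bound (8) gives $C_0U_+<ce^{-\epsilon K}\le W$ for every $i$. The node would then be in mode 1.

Thus in every slot the expected loss plus the expected increase of the potential is at most $CK^\nu e^{-IK}$. The potential is bounded for fixed $K$, so summing over slots completes the proof. ∎

For *iid* inputs, $\sigma^2$ is the variance of $bX+Y$ under the law tilted by $e^{\theta X-\eta Y}$. Hence $\nu>0$ unless $bX+Y$ is constant. When $\nu>0$, no causal policy attains the order of Lemma 2.

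Theorem 3 also gives a sizing rule. Under its assumptions, the smallest data buffer that allows a loss rate $\epsilon$ is, as $\epsilon\to0$,

$$K=\frac1I\Big(\log\frac1\epsilon+\nu\log\log\frac1\epsilon\Big)+O(1).$$

## V. CONCLUSIONS

We have given a finite buffer form of the stability theorem of [1]. For stationary, ergodic inputs, a linear balancing policy keeps the whole region $E[X]<g(E[Y])$ as the buffers grow. Under A1–A3 it also has the best loss exponent. For regular $b$, the minimum causal loss rate has order $K^\nu e^{-IK}$.

We have not determined the leading constant. The polynomial factor remains open for non-regular $b$ and for policies that know the future. The sharp results do not cover unbounded inputs or fading.

## VI. APPENDIX

**Lemma 4** Assume A1–A3 and let $b$ be regular. If $m$ is large enough, and then $s_0$ is large enough, the functions (7) satisfy (a), (b) and (c) for every $K$.

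**Proof:** Put $\phi=y/s$ and $\psi=y/r$. Since $y=z_2-bz_1=b(K-z_1)-(B-z_2)$, every state satisfies

$$-b/\theta\le\phi\le1/\eta,\qquad -1/\eta\le\psi\le b/\theta.\tag{11}$$

Let $\omega=|\phi|$ when treating $F_-$, and $\omega=\max(|\phi|,|\psi|)=|y|/\rho$ when treating $F_+$. In both cases $\omega$ is bounded. Write

$$p_\pm=a^*-\nabla P_\pm=(1+\alpha)a^*-wn.$$

The number $w$ has the sign of $y$.

*Step 1. For large $m$ there is $c>0$, independent of $s_0$, such that*

$$H(p_-)\ge c\,\omega^3,\qquad H(p_+)\le-c\,\omega^3.\tag{12}$$

In this step $C$ does not depend on $m$.

Consider $p_-$. For $|\phi|\le A/(9m)$ we have $|w|=A|\phi|-3m\phi^2$ and $\alpha=A\phi^2/2-2m|\phi|^3$. Since $\kappa A=d$,

$$d\alpha-\tfrac12\kappa w^2=dm|\phi|^3-\tfrac92\kappa m^2\phi^4\ge\tfrac12dm|\phi|^3.$$

The remainder in (5) is at most $C|\phi|^3$. For larger $|\phi|$, the vector $p_-$ is constant on each side. This proves the first inequality. It also shows that $p_-\to a^*$ as $m\to\infty$, uniformly over all real $\phi$.

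For $p_+$ we have

$$|w|=A|\phi|+u,\qquad u=3m(\phi^2+\psi^2),\qquad \alpha=\tfrac12A\phi^2+2m(|\phi|^3-|\psi|^3).$$

In particular,

$$-\tfrac23|\psi||w|\le\alpha\le\tfrac23|\phi||w|,\qquad 3m\omega^2\le|w|.\tag{13}$$

With $\chi=m(|\phi|^3+|\psi|^3)$, expanding the square gives

$$d\alpha-\tfrac12\kappa w^2\le-d\chi-\tfrac12\kappa u^2.$$

Let $w_1=6\max(\eta,\theta/b)$, and let $w_0<\min(1,w_1)$ be a small positive constant. We consider three ranges of $|w|$.

Suppose $|w|\le w_0$. Then $|\alpha|\le|w|$ and $|\alpha|\le Cw^2+2\chi$. The remainder in (5) is therefore at most

$$C(\chi|w|+|w|^3)\le C(w_0\chi+|\phi|^3+w_0u^2).$$

Taking $w_0$ small and then $m$ large gives $H(p_+)\le-d\chi/2$.

Suppose $w_0\le|w|\le w_1$. The points $a^*-wn$ form a compact subset of the line $a_1+ba_2=I$ that excludes $a^*$. By uniqueness of $a^*$, we have $H<0$ on this set. By (13), $\alpha\to0$ uniformly as $m\to\infty$. So $H(p_+)\le-c$.

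Finally suppose $|w|\ge w_1$. From (11) and (13), the coordinates of $p_+$ satisfy

$$\begin{aligned}&p_{+,1}\ge\theta+b|w|/3,&&p_{+,2}\le\eta-|w|/3&&\text{if }y\ge0,\\&p_{+,1}\le\theta-b|w|/3,&&p_{+,2}\ge\eta+|w|/3&&\text{if }y\le0.\end{aligned}\tag{14}$$

So one coordinate is positive and the other is negative, and both are bounded away from zero. For fixed $m$, the vector $p_+$ thus lies in a compact subset of $\mathcal Q\setminus\mathcal D$, where $H\le-c$. This proves (12).

*Step 2. Expansion over one slot.* From now on implied constants may depend on $m$, but not on $s_0$ or $K$. Drop the subscript $\pm$, and put

$$\varepsilon=s^{-5/4}+r^{-5/4},\qquad \delta=\omega/\rho+\rho^{-2}.$$

By (7),

$$a:=-\nabla F(z)=p-(\nu/s\pm\varepsilon/4)\,a^*=a^*+O(\omega+1/\rho).$$

It follows that

$$H(a)=H(p)-d(\nu/s\pm\varepsilon/4)+O(\delta).\tag{15}$$

For $p$ near $a^*$ this is Taylor's formula. For other $p$, the quantity $\omega$ is bounded below, and the Lipschitz property of $H$ suffices.

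The Hessian of a function $sf(y/s)$ is $s^{-1}f''(\phi)(n-\phi a^*)(n-\phi a^*)^{\mathsf T}$, and similarly with $r$ in place of $s$. Also $|\Psi''(x)-A|\le C|x|$ almost everywhere. Over a bounded distance, $\phi$ and $\psi$ change by $O(1/\rho)$. So within a bounded distance of $z$, the gradient of $F$ is Lipschitz, and almost everywhere

$$\nabla^2F=(A/s)\,nn^{\mathsf T}+O(\delta),$$

with $s$ and $\delta$ evaluated at $z$. For $0\le t\le\bar t$ and $\zeta=n\cdot\Delta(t)$, this gives

$$F(z+\Delta)-F(z)=-a\cdot\Delta+\frac{A\zeta^2}{2s}+O(\delta),\qquad -\nabla F(z+\Delta)=a-\frac{A\zeta}{s}\,n+O(\delta).$$

Writing $v=v_{a^*}$, we obtain

$$\frac{U(z+\Delta,j)}{U(z,i)}=e^{-a\cdot\Delta}\,\frac{v_a(j)}{v_a(i)}\,\exp\Big(\frac{A\,\Xi}{2s}+O(\delta)\Big),$$

where

$$\Xi=\zeta^2-2\zeta\,\frac{\dot v(j)}{v(j)}+\frac{\ddot v(j)}{v(j)}-\frac{\ddot v(i)}{v(i)}.$$

By (3), $e^{-a\cdot\Delta-G(a,t)}v_a(J')/v_a(i)$ is a probability density that does not depend on $t$. It is within a factor $1+O(|a-a^*|)$ of the corresponding density at $a^*$. Let $E_i^*$ denote expectation under the latter.

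Differentiate (3) twice in the direction $n$ at $(a^*,t^*)$. There $G$ and its first derivative vanish, and its second derivative is $\sigma^2$. The result is $E_i^*[\Xi]=\sigma^2$ when $t=t^*$. Replacing $t^*$ by $t$ changes $\Xi$ by $O(|t-t^*|)$.

Since $A\sigma^2/2=d\nu$, the terms of order $1/s$ cancel against (15). We are left with

$$\log\frac{E_i[U_\pm(z+\Delta(t),J')]}{U_\pm(z,i)}=\big[G(a,t)-H(a)\big]+H(p_\pm)\mp\frac{d\varepsilon}4+O\Big(\delta+\frac{|t-t^*|}\rho\Big).\tag{16}$$

*Step 3. Conclusion.* For large $s_0$ we have $a\in\mathcal Q$, by (14) for $F_+$ and by closeness to $a^*$ for $F_-$. The function $t(a)$ is bounded, and it is smooth near $a^*$. So $|t(a)-t^*|\le C|a-a^*|$, and we may replace $t^*$ by $t(a)$ in the error term of (16).

For any fixed $C$, Young's inequality gives a constant $C'$ such that

$$C\delta\le c\,\omega^3+C'\rho^{-3/2}\le c\,\omega^3+d\varepsilon/8,\tag{17}$$

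where $c$ is the constant in (12). The last step holds for large $s_0$, because $\varepsilon\ge\rho^{-5/4}$ and $\rho\ge s_0$. Taking $t=t(a)$ in (16) and using (12) and (17) proves (b).

For (c), take $m$ so large that its hypothesis and (13) force $|w|\ge w_1$. By (14), $p_{+,1}\ge\theta$ and $p_{+,2}\le-\eta$ if $y>0$. Likewise $p_{+,1}\le-\theta$ and $p_{+,2}\ge\eta$ if $y<0$. The vector $a$, and the values of $-\nabla\log U_+$ within a bounded distance of $z$, differ from $p_+$ by $O(1/s_0)$. They therefore have the same signs as $p_+$, which gives (c).

It remains to prove (a). For $t\le z_2$, the point $z+\Delta(t)$ has first coordinate at least $-M$ and second coordinate at least $0$. Also $a^*\cdot\Delta(t)\le\theta g^*(\gamma^*)+\eta M$. So for large $s_0$ this point lies in the strip, as does $(-M,0)$.

Since $\Psi''$ has bounded support, $\nabla^2F_-=O(1/s_0)$ on the whole strip. Given $\epsilon_1>0$, we can therefore choose $m$ and then $s_0$ so that on the strip

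$$|\nabla\log U_-+a^*|\le\epsilon_1\ \text{ a.e.},\qquad \Big|\log\frac{U_-(\cdot,j)}{U_-(\cdot,i)}-\log\frac{v(j)}{v(i)}\Big|\le\epsilon_1.\tag{18}$$

For small $\epsilon_1$ this gives the monotonicity and the Lipschitz bound in (a).

Let $t\le\bar t$. Since $a$ is close to $a^*$, convexity and $g''(t^*)<0$ give $G(a,t)-H(a)\ge c(t-t(a))^2$. This absorbs the error $O(|t-t(a)|/\rho)$ at a cost of $O(\rho^{-2})$. By (12) and (17), the left side of (16) is then at least $d\varepsilon/8\ge dr^{-5/4}/8$.

Let $t>\bar t$. Then $|\Delta(t)|\le Ct$. Also $G(a^*,t)\ge ct$, since $G(a^*,\cdot)$ is strictly convex with minimum $0$ at $t^*<\bar t$. These two constants do not depend on $m$. By (18) and (3), the left side of (16) is at least $ct-\epsilon_1(Ct+1)$. For small $\epsilon_1$ this exceeds a positive constant, which proves (a). ∎
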